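# THE PROPAGATION LIMIT THAT MINIMIZES BRANCHING IN RECURSIVE BOUND PROPAGATION IS UNCOMPUTABLE

Claude

*Autonomous unpublished manuscript*

**Abstract.** The bound propagation algorithm of Korovin and Voronkov for linear inequalities interrupts propagation once some bound has been improved $D$ times. We ask how the size of the search depends on $D$. We use Cheung's recursive form of the algorithm, with real values and with variables that may be unbounded. Let $\sigma_D$ be the least number of variable assignments that refutes a given infeasible system in $n$ variables, over all choices of variables and values. We show that $\sigma_D\le 2^n-2$. We give systems with $\sigma_2=n-8$ and $\sigma_D=2^{n-7}-2$ for every $D\ge3$, and systems on which $\sigma_D$ oscillates between these two values forever. For every large $n$, there is a fixed integer matrix for which it is undecidable, given the right-hand side, whether $\min_D\sigma_D$ is less than $n$ or at least $2^{n-O(1)}$. Whether some $D$ permits a refutation with no assignment can be decided in polynomial time. For one assignment, the question is undecidable.

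*Key words.* bound propagation, linear inequalities, Farkas certificate, search tree size, undecidability.

## 1. Introduction

Korovin and Voronkov [6] solve systems of linear inequalities by a search modelled on satisfiability solvers. It tightens bounds, fixes a variable, and turns conflicts into better bounds. Over the reals, tightening can go on forever, so it is cut off by a parameter $D$. Cheung [5] recast the method as a recursion that returns Farkas certificates and proved that it terminates for every $D$. He also gave a system in $n$ variables on which particular choices lead to $2^n-2$ variable assignments. We call his version BPA, and we call $D$ the *propagation limit*.

How should the limit be chosen? A larger $D$ costs more arithmetic. In return, one would expect that it never enlarges the search, provided that variables and values are chosen well. One would also expect $D$ to stop mattering beyond some threshold that can be estimated from the data.

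In this paper, we show that both expectations fail. Like Cheung, we count variable assignments, but we consider the shortest run over all choices. We construct a family of infeasible systems on which this number can be determined exactly for every $D$. It is either $k-1$ or $2^k-2$, where $k$ is a parameter, and the state of an arbitrary counter machine at a time determined by $D$ decides which. Thus raising $D$ from 2 to 3 can replace a linear search by one that is exponential under every heuristic. Moreover, no computable function of the input bounds the best limit, even for a fixed matrix. The gap is essentially as large as possible, because some run always makes at most $2^n-2$ assignments. Our systems contain free variables, and BPA is used in its regular mode, in which assigned values are real.

Anomalies of stronger inference are known for other search methods. Prosser [8] found that domain filtering can degrade backjumping. Chen and van Beek [4] showed that backjumping can be exponentially better than maintaining local consistency, but also that a suitable variable ordering makes backjumping redundant. Shah, Dey and Molinaro [9] showed that adding a cut can enlarge a strong-branching tree exponentially. These anomalies concern a prescribed ordering or branching rule, whereas our lower bound holds for every run.

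The way we make bounds compute is adapted from earlier work. Siegelmann and Sontag [10] showed that iterated piecewise linear networks are universal. Akshay et al. [1] embedded integer matrices in stochastic ones. Balaji et al. [2] used a common offset, an idea they attribute to Allender et al., to simulate subtraction in value iteration, and proved that its outcome at a given binary horizon is EXPTIME-complete. A simulation alone does not answer our question, since the limit of propagation is described by a linear program (Belotti et al. [3]). The new work is in Section 4. There we turn an arbitrarily small difference between two bounds into an exponential difference in search, and we prevent a run from forging that difference by fixing variables.

## 2. Preliminaries

A system $Ax\ge b$ consists of an ordered list of inequalities with nonzero left-hand sides, called *rows*, together with a lower and an upper bound on each variable. Bounds may be infinite. When we speak of the sign of a coefficient, the inequality is understood to be written as $a^\mathsf{T}x\ge\beta$.

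We recall Algorithms 1 and 2 of [5]. In a *call* of BPA, some variables are fixed and the others have bounds. The call proceeds as follows.

1. It *propagates* by sweeps. A *sweep* takes the rows in order. For each unfixed variable in a row, it computes the bound implied by that row, the fixed values, and the current bounds on the other unfixed variables. The result replaces the old bound only if it is strictly better. Propagation stops at the end of a sweep if that sweep improved nothing, if some bound has improved at least $D$ times in this call, or if there is a *conflict*, that is, a variable whose lower bound exceeds its upper bound.
2. If there is a conflict, the call chooses a variable in conflict and returns the certificate obtained by adding its two bounds.
3. Otherwise, the call selects an unfixed variable $v$. It repeatedly *assigns* to $v$ a value within its bounds and makes a recursive call, a *child*, which inherits the bounds on the other variables. If $v$ is the last variable or the child finds a solution, a solution is returned. If the child returns a certificate in which $v$ has coefficient zero, that certificate is returned. Any other certificate gives a strictly better bound on $v$, which we call *learned*. Once the bounds on $v$ conflict, the call returns their sum.

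(Line 7 of Algorithm 1 in [5] is printed with the input bounds $b$. We use the current bounds $b^p$, as does the proof of Corollary 3.1 there.)

A *run* is an execution with any permitted choices. Every run terminates with a correct answer [5, Theorems 4.1 and 4.2]. For an infeasible system, $\sigma_D$ denotes the least number of assignments in a run with limit $D$. Multiplying rows by positive numbers does not affect $\sigma_D$.

It is convenient to expand the multipliers recorded by BPA back to the input. Each finite bound and each certificate then has a *reason*, which is a nonnegative combination of input inequalities. The reason of a bound on $v$ contains only $v$ and fixed variables. The reason of a certificate contains only fixed variables, and the coefficient tested in step 3 is the coefficient of $v$ in this reason. Every reason is built from input inequalities by positive scalings and *cancellations*. A cancellation is a positive combination of two inequalities that eliminates a variable on which they have opposite signs.

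We make two observations.

**(O1)** Learned bounds are not passed to children. The input of a child depends only on the state of its parent at the end of propagation and on the value assigned.

**(O2)** A row whose variables are all fixed is satisfied. Indeed, the call that selected the last of these variables had already imposed the bound given by that row.

**Proposition 2.1.** *From any run on an infeasible system, one can delete calls to obtain a run with the same output in which every call has at most two children. Consequently, $\sigma_D\le2^n-2$ for every $D$ and every infeasible system in $n$ variables.*

*Proof.* Consider a call that selects $v$. If it returns a child's certificate, keep only that child. Otherwise, keep the one or two children that supplied the final bounds on $v$, in their original order.

Deleting the other children only weakens the intermediate bounds on $v$. Hence the retained values are still permitted, and no conflict appears earlier. By (O1), the retained children can run as before, so the output is unchanged. Apply this to every call.

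A call with one unfixed variable makes no assignment, since an assignment would produce a solution. Thus at most $2+4+\dots+2^{n-1}=2^n-2$ assignments remain. □

## 3. Computing by bound propagation

Write $x^+$ for the componentwise maximum of $x$ and $0$. A *program* consists of an integer $d\times d$ matrix $L$ with first row $(1,0,\dots,0)$ and a nonnegative integer vector $\xi(0)$ with $\xi_1(0)=1$. It generates the sequence
$$\xi(t+1)=(L\xi(t))^+ ,$$
in which $\xi_1(t)=1$ for all $t$. The program is *on at time $t$* if $\xi_d(t)>0$, and *off* otherwise.

A *counter machine* has finitely many states and finitely many nonnegative integer counters. An increment state adds 1 to a counter and moves to a specified state. A test state moves to one state if a specified counter is zero, and otherwise decrements it and moves to another. The halting state loops forever. There is a fixed counter machine for which it is undecidable, given the initial counters, whether the halting state is reached [7]. The following encoding is routine.

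**Lemma 3.1.** *For every counter machine, there is a matrix $L$ with the following property. From the initial counters, one can compute $\xi(0)$ so that the program is on at time $t$ exactly when the machine has halted within $t$ steps.*

*Proof.* Take as coordinates the constant 1, the counters, the indicator $e_a$ of each state $a$, and $f_a=(e_a-c)^+$ for each state $a$ that tests a counter $c$. Put the indicator of the halting state last.

The two outcomes of the test at $a$ have indicators $f_a$ and $e_a-f_a$. Hence the next counters and state indicators are integer linear functions of the current coordinates, and their values are nonnegative. The next $f_a$ is the positive part of the difference of two such functions. □

We now turn a program into rows. Let $\|L\|$ be the largest sum of absolute values in a row of $L$, and put $K=2(d+1)\|L\|$. The *program variables* are $q$ and the members of
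$$X=\{y_0,\dots,y_d,z_0,\dots,z_d\}.$$
Write $\bar z=(z_0+\dots+z_d)/(d+1)$, and let $p$ be another name for $z_d$. The *program rows* are, in this order,
$$
\begin{aligned}
&\text{(R1)}\quad y_i\ge \tfrac14\bar z &&(0\le i\le d),\\
&\text{(R2)}\quad y_i\ge \tfrac14\Big(\bar z+\tfrac1K\sum_{j=1}^d L_{ij}(z_j-z_0)\Big) &&(1\le i\le d),\\
&\text{(R3)}\quad z_i\ge y_i &&(0\le i\le d),\\
&\text{(R4)}\quad x\ge q/4 &&(x\in X),\\
&\text{(R5)}\quad q\ge z_0,\\
&\text{(R6)}\quad q\ge 2x &&(x\in X).
\end{aligned}
$$
By the choice of $K$, all coefficients on the right are positive after terms are collected. In (R1) and (R2), they sum to $1/4$. Rows (R4) and (R6) play no part in the simulation and will be needed in Lemma 4.2.

Let $\ell(x)$ denote the current lower bound of $x$, or its value if $x$ is fixed. Put $\xi_0(t)=0$. We say that the bounds *encode time $t$* if the program variables are unfixed, have no finite upper bounds, and satisfy
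$$\ell(q)=-\omega,\qquad \ell(y_i)=\ell(z_i)=-\omega+\varepsilon\xi_i(t),\qquad \varepsilon\xi_i(t)\le\omega/2\qquad(0\le i\le d)$$
for some $\omega,\varepsilon>0$. As input bounds, we take the encoding of time 0 with $\omega=1$ and $\varepsilon=1/(2\max_i\xi_i(0))$. The zero vector satisfies these bounds and all program rows.

**Lemma 3.2.** *If the bounds encode time $t$, then after one pass through the program rows they encode time $t+1$. The pass improves each bound at most twice, and it improves the lower bound of $y_1$ exactly twice.*

*Proof.* To infer an upper bound from a program row, one needs an upper bound on the variable on its left. So only lower bounds change. At the start, they all lie in $[-\omega,-\omega/2]$. Define
$$\omega'=-\frac1{4(d+1)}\sum_{i=0}^d\ell(z_i),\qquad \varepsilon'=\frac{\varepsilon}{4K}.$$
Then $\omega/8\le\omega'\le\omega/4$, and
$$\varepsilon'\xi_i(t+1)\le\frac{\|L\|}{4K}\cdot\frac\omega2\le\frac{\omega}{16}\le\frac{\omega'}2 .$$

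Row (R1) strictly raises $\ell(y_i)$ to $-\omega'$. Row (R2) offers $-\omega'+\varepsilon'(L\xi(t))_i$ and therefore leaves $\ell(y_i)=-\omega'+\varepsilon'\xi_i(t+1)$. For $i=1$, this is a second improvement. Row (R3) copies these bounds to the $z_i$.

Row (R4) offers $-\omega/4\le-\omega'$ and changes nothing. Row (R5) raises $\ell(q)$ to $-\omega'$. Row (R6) offers $2\ell(x)\le-\omega'$ and changes nothing. □

## 4. Exact length of a shortest run

Fix an integer $k\ge2$ and write $[k]=\{1,\dots,k\}$. Introduce *core variables* $u_1,\dots,u_k$ with no finite bounds. Put
$$s=u_1+\dots+u_k,\qquad \mu=\frac{k(k+1)}2,\qquad a_{ij}=\begin{cases}j+\mu&\text{if } i=j,\\ j&\text{otherwise.}\end{cases}$$
After the program rows, append the following *core rows*, in this order:
$$
\begin{aligned}
&(C_i)\quad \sum_{j=1}^k a_{ij}u_j+a_{ik}\,q\le0\qquad(i=1,\dots,k),\\
&(E)\quad\ s+p\le0,\\
&(C_0)\quad s\ge2 .
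\end{aligned}
$$
Call the resulting system $S$. It has $k+2d+3$ variables and $k+7d+9$ rows, and its matrix depends only on $L$ and $k$.

The weights $(k+1-i)/\mu$ for $i\in[k]$ are positive and sum to 1. Combining $C_1,\dots,C_k$ with these weights gives
$$(k+1)(s+q)\le0. \tag{1}$$
Rows (R4) and (R6) imply $q\ge q/2$, so $q\ge0$. Together with (1) and $C_0$, this shows that $S$ is infeasible.

**Example 4.1.** For $k=2$, the core rows are
$$4u_1+2u_2+2q\le0,\quad u_1+5u_2+5q\le0,\quad u_1+u_2+p\le0,\quad u_1+u_2\ge2 .$$
After the assignment $u_1=0$, the first row gives $u_2\le-\ell(q)$ and the second ties with it. If $\ell(p)>\ell(q)$, the third row improves this bound. Then $u_1$ cancels in the conflict with the fourth row, and the run ends. Otherwise, the conflict yields only $u_1\le-2-\ell(q)$, and a second assignment is needed.

We now establish some properties of all runs on $S$. A call is *terminal* if exactly one core variable is unfixed. In such a call, $\ell(p)$ and $\ell(q)$ refer to the moment when the first sweep reaches the core rows.

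**Lemma 4.1.**

*(a) At the end of propagation in a call with at least two unfixed core variables, these variables have no finite bounds, and no reason of a bound uses a core row.*

*(b) A terminal call with unfixed core variable $u_w$ has a conflict on $u_w$ after one sweep, and so has no children. The lower bound on $u_w$ comes from $C_0$. If $\ell(p)\le\ell(q)$, the upper bound comes from one of $C_1,\dots,C_k$. The reasons of the bounds on program variables use no core row.*

*Proof.* Every core row contains every core variable. When two of them are unfixed, any inference from a core row needs a finite bound on at least one. Part (a) follows by induction on the depth of the call, using (O1).

In a terminal call, $u_w$ therefore has no bounds when the core rows are reached. Rows $C_1,\dots,C_k,E$ offer upper bounds on $u_w$. They give nothing on $p$ or $q$, because $u_w$ receives a lower bound only from the last row, $C_0$.

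Let $\beta$ be the upper bound on $u_w$ after $C_1,\dots,C_k$. These rows hold at the point given by the fixed values, $u_w=\beta$ and $q=\ell(q)$. By (1), this point has $s\le-\ell(q)\le1$. Hence $C_0$ gives a lower bound greater than $\beta$. If $\ell(p)\le\ell(q)$, the point also satisfies $s+\ell(p)\le0$, so $E$ does not improve $\beta$. □

A run might try to bring $E$ into use by assigning a large value to $p$ or to a variable on which $p$ depends. The next lemma rules this out.

**Lemma 4.2.** *In a terminal call in which some program variable is fixed, $\ell(p)\le\ell(q)$.*

*Proof.* Follow the path of calls from the root to the terminal call. Let $v$ be the first program variable fixed on this path, and let $c$ be its value. The child created by this assignment has the same unfixed core variables as its parent, so it is not terminal. Since the path continues through it, its propagation ends without conflict.

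If $v\in X$, rows (R4) and (R6) give $2c\le q\le4c$ in this child. If $v=q$, they give $c/4\le x\le c/2$ for $x\in X$. In both cases, $c\ge0$, and $\ell(q)\ge0$ on the rest of the path. It therefore suffices to show that $\ell(p)\le\ell(q)/2$ in the terminal call.

If $q$ is unfixed there, this follows from (R6) with $x=p$, because the rows (R6) do not change lower bounds in $X$.

Suppose that $q$ is fixed there, with value $\bar q\ge0$. We claim that $\ell(x)\le\bar q/2$ for all $x\in X$ during every propagation on the path. The input bounds are negative. A value assigned to $x$ on the path is at most $\bar q/2$, by (R6) and (O2). Learned bounds can be ignored, by (O1). Inferences from (R1)–(R3) preserve the claim, since the coefficients on their right are positive and sum to at most 1. Inferences from (R4) preserve it, since $\ell(q)\le\bar q$ throughout. No other row gives a lower bound in $X$. Taking $x=p$ completes the proof. □

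The following closure property is the usual one for Horn constraints. It will show that branching on a program variable never combines two certificates that both use core rows.

**Lemma 4.3.** *In any reason, at most one program variable has a positive coefficient. If the reason uses a core row, none has.*

*Proof.* The input inequalities with finite right-hand sides have this property, so it suffices to consider a cancellation.

Suppose that a program variable is cancelled. The inequality in which it is positive uses no core row and has no other positive program coefficient. The result therefore inherits the property from the other inequality.

If a core variable is cancelled, both inequalities use core rows. Then neither has a positive program coefficient, and nor does the result. □

Next, we describe the multipliers that can occur on $C_0,\dots,C_k$. For $\lambda=(\lambda_0,\dots,\lambda_k)\ge0$, put $\Lambda=\lambda_1+\dots+\lambda_k$. The coefficient of $u_j$ in the corresponding combination of these rows is
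$$\gamma_j(\lambda)=\lambda_0-j\Lambda-\mu\lambda_j .$$
Let $W\subseteq[k]$ be nonempty. We call $\lambda$ *$W$-basic* if $\Lambda>0$, $\gamma_j(\lambda)=0$ for all $j\in W$, and $\lambda$ has one of the following types:

- *type 0*: $\lambda_j=0$ for all $j\in[k]\setminus W$;
- *type $i$*, where $i\in[k]\setminus W$: $\lambda_0=\Lambda\max W$, and $i$ is the only index $j\in[k]\setminus W$ with $\lambda_j>0$.

The definition is invariant under positive scaling.

**Lemma 4.4.** *Let $v\in[k]\setminus W$. Every $W$-basic vector $\lambda$ has $\gamma_v(\lambda)\ne0$. If the sum of two $W$-basic vectors has $\gamma_v=0$, then the sum is $(W\cup\{v\})$-basic.*

*Proof.* Put $r=\max W$. For $\theta\le k$ and $J\subseteq[k]$, we have
$$\sum_{j\in J}(\theta-j)\le\frac{k(k-1)}2<\mu. \tag{2}$$
Scale a $W$-basic vector so that $\Lambda=1$. Then $\mu\lambda_j=\lambda_0-j$ for $j\in W$, and there are three cases.

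- For type 0, we get $\mu=\sum_{j\in W}(\lambda_0-j)$. By (2), $\lambda_0>k$, so $\gamma_v=\lambda_0-v>0$.
- For type $v$, we get $\mu\lambda_v=\mu-\sum_{j\in W}(r-j)$. By (2), $\gamma_v=\sum_{j\in W\cup\{v\}}(r-j)-\mu<0$.
- For any other type, $\gamma_v=r-v\neq0$.

This proves the first statement. Now let $\lambda=\lambda'+\lambda''$, where both summands are $W$-basic, $\gamma_v(\lambda')>0$ and $\gamma_v(\lambda)=0$.

Suppose that $v>r$. Then $\lambda'$ has type 0 and $\lambda''$ has some type $i\ne0$. If $i=v$, then $\lambda$ has type 0 for $W\cup\{v\}$. Otherwise $\lambda_v=0$, so $\gamma_v(\lambda)=0$ gives $\lambda_0=v\Lambda$, and $\lambda$ has type $i$ for $W\cup\{v\}$.

Suppose that $v<r$. Then $\lambda''$ has type $v$. If $\lambda'$ has type 0, then $\lambda$ has type 0 for $W\cup\{v\}$. If $\lambda'$ has type $i\notin\{0,v\}$, then $\lambda_0=r\Lambda$, and $\lambda$ has type $i$ for $W\cup\{v\}$. □

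**Theorem 4.1.** *Let $k\ge2$ and $D\ge1$, and put $t_D=(k-1)\lceil D/2\rceil+1$. For every program, the system $S$ satisfies*
$$\sigma_D=\begin{cases}k-1&\text{if the program is on at time } t_D,\\ 2^k-2&\text{if the program is off at time } t_D.\end{cases}$$
*In the first case, the minimum is attained by assigning $0$ to $u_1,\dots,u_{k-1}$ in turn.*

*Proof.* Consider a terminal call in which no program variable is fixed. It has exactly $k-1$ proper ancestors. By Lemmas 3.2 and 4.1(a), each performs exactly $\lceil D/2\rceil$ sweeps. So the bounds encode time $t_D$ when the terminal call reaches the core rows, and
$$\ell(p)>\ell(q)\quad\Longleftrightarrow\quad\text{the program is on at time } t_D. \tag{3}$$

The program rows and input bounds are feasible, so the final certificate of any run uses a core row. By Lemma 4.1, every run therefore contains a terminal call, and $\sigma_D\ge k-1$.

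A run that selects only core variables has recursion depth $k-1$. Pruning it by Proposition 2.1 gives $\sigma_D\le2^k-2$.

Suppose that the program is on at time $t_D$. Assign $0$ to $u_1,\dots,u_{k-1}$. In the terminal call, each of $C_1,\dots,C_k$ offers $u_k\le-\ell(q)$. By (3), $E$ improves this to $u_k\le-\ell(p)$. The reason of the certificate is the sum of $E$, $C_0$, and the reason of the lower bound on $p$. It contains no core variable, so every ancestor returns it at once. Thus $\sigma_D=k-1$.

Suppose now that the program is off at time $t_D$, and fix any run. By (3) and Lemma 4.2, every terminal call has $\ell(p)\le\ell(q)$. By Lemma 4.1, no reason uses $E$. Define the *core part* of a reason to be its vector of multipliers on $C_0,\dots,C_k$. We prove the following claim by induction on the height of a call in the recursion tree.

> Let $W$ index the unfixed core variables of a call. If the call returns a certificate with nonzero core part, then this core part is $W$-basic, and the call and its descendants make at least $2^{|W|}-2$ assignments.

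If $W=\{w\}$, Lemma 4.1(b) shows that the core part combines $C_0$ with a single $C_i$ and cancels $u_w$. It has type 0 if $i=w$. Otherwise, $\lambda_0=w\Lambda$ and it has type $i$. The required number of assignments is zero.

Let $|W|\ge2$. By Lemma 4.1(a), the certificate does not come from propagation alone, so the call selects a variable.

Suppose first that it selects a program variable. It returns either a child's certificate or the sum of the two bounds on that variable. In the latter case, the lower bound has zero core part by Lemma 4.3. The upper bound then has nonzero core part, so it was learned from a child by Lemma 4.1(a). In both cases, the returned core part is a positive multiple of that of one child. This child has the same set $W$, and the claim follows by induction.

Suppose next that it selects $u_v$. A child's certificate with zero core part would not contain $u_v$ and would be returned at once, contrary to assumption. So, by induction, every child returns a $(W\setminus\{v\})$-basic core part. By Lemma 4.4, the coefficient of $u_v$ is never zero. The call therefore ends with a conflict on $u_v$.

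Since $u_v$ had no bounds after propagation, its two conflicting bounds were learned from different children. Their sum has a $W$-basic core part by Lemma 4.4. The number of assignments is at least
$$2+2\,(2^{|W|-1}-2)=2^{|W|}-2 .$$
This proves the claim. Applying it to the root gives $\sigma_D\ge2^k-2$. □

## 5. Choosing the limit

Programs with two coordinates already show that more propagation can be harmful and that $\sigma_D$ need not stabilize.

**Corollary 5.1.** *Let $n\ge9$.*

*(a) For every integer $e\ge1$, there is an infeasible system with $n$ variables, $n+16$ rows and rational data of bit length $O(\log(ne))$ such that $\sigma_D=n-8$ for $D\le2e$ and $\sigma_D=2^{n-7}-2$ for $D>2e$.*

*(b) If $n$ is odd, there is an infeasible system with $n$ variables, $n+16$ rows and rational data of bit length $O(\log n)$ such that $\sigma_D=n-8$ for $D\equiv1,2\pmod4$ and $\sigma_D=2^{n-7}-2$ otherwise.*

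*Proof.* Apply Theorem 4.1 with $d=2$ and $k=n-7$.

For (a), take $L=\begin{bmatrix}1&0\\-1&1\end{bmatrix}$ and $\xi(0)=(1,N)$, where $N=(k-1)e+2$. Then $\xi_2(t)=(N-t)^+$, and $t_D<N$ exactly when $D\le2e$.

For (b), take $L=\begin{bmatrix}1&0\\1&-1\end{bmatrix}$ and $\xi(0)=(1,1)$. This program is on exactly at even times. As $k$ is even, $t_D$ is even exactly when $\lceil D/2\rceil$ is odd. □

In the next theorem, $b$ ranges over the right-hand sides that make the system infeasible. Its entries are rational, except that bounds may be infinite.

**Theorem 5.1.** *There is a constant $c$ such that, for every $k\ge2$, some integer matrix $A$ with $k+c$ columns has the following properties.*

*(a) Given $b$, it is undecidable whether $\min_D\sigma_D$ equals $k-1$ or $2^k-2$, even if one of the two is promised.*

*(b) For every computable function $f$ from right-hand sides to positive integers, there is a $b$ such that $\sigma_D=2^k-2$ for all $D\le f(b)$, while $\sigma_D=k-1$ for all sufficiently large $D$.*

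*Proof.* Apply Lemma 3.1 to a fixed counter machine with an undecidable halting problem. Form $S$, clear denominators in its rows, and put $c=2d+3$. The initial counters affect only $b$.

By Theorem 4.1, $\sigma_D=k-1$ if the machine halts within $t_D$ steps, and $\sigma_D=2^k-2$ otherwise. Since $t_D$ is nondecreasing and unbounded, (a) follows.

If (b) failed for some $f$, then every halting computation would halt within $t_{f(b)}$ steps. Simulating that many steps would decide the halting problem. □

With $k=2$, Theorem 5.1 shows that it is undecidable whether some limit permits a refutation with at most one assignment. This is the first undecidable case. The proof below adapts the fixed-point argument of [3] to infinite bounds.

**Proposition 5.1.** *For a rational infeasible system, one can decide in polynomial time whether $\sigma_D=0$ for some $D$.*

*Proof.* We must decide whether unlimited sweeping of the input ever produces a conflict. Write each bound as $l\ge b_l$, where the *literal* $l$ is a variable or its negation. The set $R$ of literals whose bounds are ever finite can be found by forward chaining. Call an inference *live* if it uses only bounds of literals in $R$. The bound it offers is an affine function $g$ of those bounds, with positive coefficients.

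Let $R'$ be the smallest set with two properties. It contains $v$ and $-v$ whenever both lie in $R$. It also contains every literal used by a live inference for a literal in $R'$. Consider the following linear system in unknowns $\beta_l$, $l\in R'$:

- $\beta_l\ge b_l$ for each input bound;
- $\beta_l\ge g(\beta)$ for each live inference for $l$;
- $\beta_v+\beta_{-v}\le0$ whenever $v,-v\in R'$.

If it has a solution, then by monotonicity the bounds computed on $R'$ never exceed that solution, and no conflict occurs.

Conversely, suppose that no conflict occurs. When $v,-v\in R$, both bounds then remain bounded above. If the bound of a literal remains bounded above, so does each bound used by a live inference for it, because these bounds are nondecreasing and eventually finite. Hence all bounds on $R'$ converge, and their limits solve the linear system.

The feasibility of this system can be tested in polynomial time. □

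## 6. Final remarks

The quantity $\sigma_D$ measures search and does not charge for sweeps, so Theorem 5.1 is not a statement about the limit that minimizes total running time. The loss in Corollary 5.1(a) does affect running time. With $e=1$, the short run performs only $n-7$ sweeps in all, whereas every run with $D\ge3$ is exponential.

The method of counting improvements enters the proof of Theorem 4.1 only through the formula for $t_D$. If $D$ were instead a limit on the number of sweeps per call, the theorem would hold with $D$ in place of $\lceil D/2\rceil$.

Our lower bound uses free core variables and the fact that BPA discards a learned bound when its call returns. We have not treated systems in which every variable has finite bounds, the extended mode of [5], the original stack-based procedure of [6], or variants that retain derived inequalities. It would be interesting to know whether the best limit becomes computable in any of these settings.
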